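# A Speed Limit for ICCG Methods with Locally Bounded Fill on Uniformly Elliptic Grid Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradients preconditioned by an unmodified incomplete Choleski decomposition (ICCG) is studied for diffusion problems with bounded coefficient ratio on a grid of $n^d$ points, $d\ge2$. Lower bounds are proved for the actual number of iterations in exact arithmetic, so clustering of eigenvalues cannot evade them. If the factor has a bounded number of nonzeros in each column, then in every ordering the worst-case number of iterations needed to halve the error is of order $n$. If precisely the entries between points at most $\rho$ apart are kept, $\rho\le cn/\log n$, it is of order $n/\rho$, again in every ordering. The reason is that the Krylov space of a nonnegative right-hand side spreads at a finite speed, up to exponentially small tails. Examples with unbounded coefficient ratio show that ICCG(0) can be exponentially slower than plain conjugate gradients, and ICCG(3) exponentially slower than ICCG(0).

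## 1. Introduction

Discretizing a diffusion equation on a grid with $n$ points in each of $d$ directions gives a system

$$Ax=b \tag{1.1}$$

of order $N=n^d$, in which $A$ is a symmetric M-matrix. Meijerink and van der Vorst [12] showed that every ordering of the unknowns and every symmetric set $P$ of discarded off-diagonal positions yield a regular splitting

$$A=K-R,\qquad K=LL^T,\qquad K^{-1}\ge0,\quad R\ge0. \tag{1.2}$$

Their ICCG method, started at zero, minimizes $\|x-x_k\|_A$ over $x_k$ in

$$\mathcal K_k=\operatorname{span}\{g,Gg,\dots,G^{k-1}g\},\qquad g=K^{-1}b,\quad G=K^{-1}R. \tag{1.3}$$

Let $\nu$ be the least $k$ such that $\|x-x_k\|_A\le\frac12\|x\|_A$ for every $b$. The usual estimate is $\nu=O(\sqrt\kappa)$, where $\kappa$ is the condition number of $K^{-1}A$. A remark in [12, Section 4] points out that clustered eigenvalues can make this estimate pessimistic, and the iteration counts in [12, Figure 5] grow slowly with $N$. We ask how much can be gained in this way, given the freedom in the ordering and in $P$.

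For the simplest decompositions in the row-wise ordering, $\kappa$ is known to remain of order $n^2$; see [3], [8]. Other orderings were compared experimentally in [6]. But a large $\kappa$ gives no lower bound for $\nu$ [2]. The sharper estimates of [1], [7] require knowledge of the spectrum, which is not available for a general ordering.

Without preconditioning there is a familiar lower bound: each step enlarges the support of the iterate by one mesh width. Rüde [14] has recently examined this limitation experimentally. The argument fails for ICCG, because $K^{-1}$ is in general dense. Exponential decay of $K^{-1}$, as in [5], does not by itself repair it, since a combination of the vectors (1.3) with large coefficients may amplify their tails. Nor can sparsity of $L$ suffice, since Gustafsson's modified decomposition [8] has the pattern of ICCG(0) and needs only $O(\sqrt n)$ steps for the model problem.

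We shall prove that the unmodified decompositions nevertheless obey a speed limit. To our knowledge, the resulting bounds are the first lower bounds for $\nu$ that hold in every ordering.

In Section 2 the powers of $G$ are expressed by random walks.

In Section 3 we prove the inequality that prevents amplification of the tails. Neither of these sections needs symmetry.

In Section 4 the speed limit is derived for grid problems with bounded coefficient ratio, under a local hypothesis on the decomposition.

In Section 5 this hypothesis is verified for three classes of decompositions, and the bounds for $\nu$ are obtained (Theorem 5.2).

In Section 6 we compare plain conjugate gradients, ICCG(0) and ICCG(3) when the coefficient ratio is unbounded.

## 2. Incomplete Decompositions and Random Walks

*Notation.* In this section and the next, $A$ is a nonsingular M-matrix with nonnegative row sums, and $P$ is any set of off-diagonal positions. Unknowns are numbered in the order of elimination.

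By [12, Theorems 2.3 and 2.5] there are a unique unit lower triangular $L$ and upper triangular $U$, both vanishing on $P$, such that $K=LU$ agrees with $A$ outside $P$. Moreover $K^{-1}\ge0$, $R=K-A\ge0$, and $G=K^{-1}R$ has spectral radius less than one. Since $G\mathbf 1=\mathbf 1-K^{-1}A\mathbf 1$, we also have $\|G\|_\infty\le1$. If $A$ and $P$ are symmetric, a diagonal scaling gives the form (1.2).

Put $w_{ij}=-a_{ij}/a_{ii}$ for $i\ne j$, and $w_{ii}=0$. A *walk* is a sequence $\omega=(i_0,\dots,i_t)$, $t\ge0$, whose *weight* $\pi(\omega)=w_{i_0i_1}\cdots w_{i_{t-1}i_t}$ is positive. Parts of a walk always consist of consecutive terms.

An *arch* is a walk with $t\ge1$ whose interior indices are all smaller than both end indices. It is *closed* if $i_0=i_t$, and *dropped* if $(i_0,i_t)\in P$. Let $J(\omega)$ be the largest number of dropped arches in $\omega$ that do not overlap in time, except at their ends. A walk is *admissible* if $J(\omega)=0$. At most one of these arches can straddle a given time, so a concatenation satisfies

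$$J(\omega')+J(\omega'')\le J(\omega'\omega'')\le J(\omega')+J(\omega'')+1. \tag{2.1}$$

Arches correspond to the fill paths of [13], which are applied to incomplete decompositions in [10]. The following theorem adds the weights, in the spirit of the walk sums of [11].

**THEOREM 2.1.**

(i) *For $i\ne j$, the entry $(i,j)$ of $L+U$ is nonzero if and only if there is an admissible arch from $i$ to $j$.*

(ii) *For $(i,j)\in P$, the number $r_{ij}/a_{ii}$ is the total weight of the arches from $i$ to $j$ that have no dropped arch as a proper part.*

(iii) *For $k\ge0$, the number $(G^kK^{-1})_{ij}\,a_{jj}$ is the total weight of the walks from $i$ to $j$ with $J=k$.*

*Proof.* By scaling the rows we may assume $A=I-W$. All sums below converge, since $\sum_tW^t=A^{-1}$.

Let $t_{ij}$ be the total weight of the arches from $i$ to $j$ with no dropped arch as a proper part, and let $s_{ij}$ be that of the admissible arches. Thus $s_{ij}=0$ on $P$, and $s_{ij}=t_{ij}$ elsewhere, including the diagonal. Put $\delta_k=1-s_{kk}>0$.

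Cut an arch of length at least two at all visits to its largest interior index $k$. The pieces are an arch to $k$, some closed arches at $k$, and an arch from $k$. Any proper part that is itself an arch lies within one piece. Hence

$$t_{ij}=w_{ij}+\sum_{k<\min(i,j)}s_{ik}s_{kj}/\delta_k. \tag{2.2}$$

Let $\Delta=\operatorname{diag}(\delta_k)$, and let $S_-$ and $S_+$ be the strictly lower and upper parts of $(s_{ij})$. By (2.2), the matrix $(\Delta-S_-)\Delta^{-1}(\Delta-S_+)$ has entries $a_{ij}+t_{ij}-s_{ij}$. By uniqueness it equals $K$, which proves (i) and (ii). It also gives

$$K^{-1}=\Big(\sum_{e\ge0}(\Delta^{-1}S_+)^e\Big)\Delta^{-1}\Big(\sum_{e\ge0}(S_-\Delta^{-1})^e\Big). \tag{2.3}$$

Now cut an arbitrary walk whenever the current index is at least as large as all earlier ones, or as all later ones. This writes it uniquely as a sequence of arches whose end indices first weakly increase and then weakly decrease. No arch has a cutting time in its interior, so the walk is admissible exactly when all pieces are. The sum over these sequences is (2.3). This proves (iii) for $k=0$.

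Let $M_t$ be the matrix of total weights of admissible walks of length $t$. Let $E_t$ be the corresponding matrix for walks of length $t$ that become inadmissible at their last step. Then $M_tW=M_{t+1}+E_{t+1}$, so

$$G=I-\Big(\sum_tM_t\Big)(I-W)=\sum_tE_t .$$

Thus $G^kK^{-1}$ counts the walks on which the rule "start afresh as soon as a dropped arch is completed" is applied exactly $k$ times. Always choosing the arch that ends first produces a largest nonoverlapping family, so this number is $J$. □

## 3. An Inequality for the Krylov Space

For $b\ge0$, an index $y$ and $0<z<1$, define

$$\Phi_y(z)=\big((I-zG)^{-1}g\big)_y=\sum_j\ \sum_{\omega:\,y\to j}\pi(\omega)\,z^{J(\omega)}\,b_j/a_{jj}. \tag{3.1}$$

The second equality is Theorem 2.1(iii). The next theorem controls every vector of $\mathcal K_k$ by two values of this function, with no assumption on the coefficients of the vector.

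**THEOREM 3.1.** *If $b\ge0$, $\Phi_y\not\equiv0$, $k\ge1$ and $0<s\le\frac14$, then every $v\in\mathcal K_k$ satisfies*

$$|v_y|\le\Big(\frac{22}{s}\Big)^k\frac{\Phi_y(1/2)}{\Phi_y(1-2s)}\,\|v\|_\infty. \tag{3.2}$$

*Proof.* Write $v=\sum_{j<k}q_jG^jg$, and put

$$Q(z)=\sum_{j<k}q_jz^{k-1-j},\qquad |Q|_1=\sum_{j<k}|q_j|.$$

The numbers $\alpha_j=(G^jg)_y$ are nonnegative. Therefore

$$\sigma:=\sum_{j<k}\alpha_j\le2^{k-1}\Phi_y(1/2),\qquad |v_y|\le\sigma|Q|_1. \tag{3.3}$$

Expanding the resolvent gives

$$z^{k-1}\big((I-zG)^{-1}v\big)_y=Q(z)\Phi_y(z)-\sum_{j<k}q_jz^{k-1-j}\sum_{i<j}\alpha_iz^i .$$

As $\|G\|_\infty\le1$ and $\Phi_y$ is nondecreasing, it follows that

$$|Q(z)|\,\Phi_y(1-2s)\le\|v\|_\infty/s+\sigma|Q|_1\qquad(1-2s\le z\le1-s). \tag{3.4}$$

Put $m=k-1$, and interpolate $Q$ at $k$ equally spaced points of this interval, including its ends. The absolute coefficient sum of the $j$th Lagrange polynomial is at most $(2m/s)^m/(j!\,(m-j)!)$. Hence $|Q|_1\le(4e/s)^m\max|Q(z)|$, the maximum being taken over the interval. This is also true for $m=0$.

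With $\theta=(4e/s)^m\sigma/\Phi_y(1-2s)$, we obtain from (3.4)

$$\sigma|Q|_1\le\theta\big(\|v\|_\infty/s+\sigma|Q|_1\big).$$

If $\theta\le\frac12$, this gives $|v_y|\le(2\theta/s)\|v\|_\infty$. If $\theta>\frac12$, the same inequality is trivial. Now use (3.3) and $8e<22$. □

## 4. The Speed of Propagation for Grid Problems

The unknowns are now the points of $V=\{1,\dots,n\}^d$, $d\ge2$, in any order. A point is identified with its index. It is *interior* if none of its coordinates is $1$ or $n$. Distances are taken in the maximum norm, and $B(i,r)$ is the lattice cube of radius $r$ about $i$.

Fix $\Lambda\ge1$. A symmetric matrix $A$ is called a *grid matrix* if

1. $a_{ij}=-c_{ij}$ with $1\le c_{ij}\le\Lambda$ for lattice neighbours, and all other off-diagonal entries vanish;
2. the row sums are nonnegative, and at most $\Lambda/n^2$ at interior points;
3. the smallest eigenvalue is at least $1/(\Lambda n^2)$.

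After scaling, this includes both test problems of [12] on square grids. The set $P$ is symmetric from now on. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\Lambda$ and may change from line to line.

Extend the $c_{ij}$ by $1$ to all edges of $\mathbb Z^d$. The *free walk* steps from $i$ to $j$ with probability proportional to $c_{ij}$. For a path of $t$ steps through interior points, the ratio of $\pi$ to its probability under the free walk lies in $[e^{-\Lambda t/n^2},1]$.

We use the following consequences of Delmotte's theorem [4]. The lazy version of the free walk has transition probabilities satisfying

$$ct^{-d/2}e^{-C\operatorname{dist}(i,j)^2/t}\le p_t(i,j)\le Ct^{-d/2}e^{-c\operatorname{dist}(i,j)^2/t}$$

whenever $t\ge1$ is at least the graph distance from $i$ to $j$. Also Harnack's inequality holds: a nonnegative function that is harmonic for the free walk on $B(i,2dr)$ varies by at most a factor $C$ on $B(i,r)$.

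It follows that there are a constant $c_0\in(0,1)$ and an integer $M\ge1$, depending only on $d$ and $\Lambda$, with this property:

> If $r\ge1$ is an integer and $\operatorname{dist}(i,j)\le r$, then with probability at least $c_0$ the free walk from $i$ reaches $B(j,r/4)$ within $2dr^2$ steps, without leaving $B(i,Mr)$.

Indeed, the lower estimate puts the lazy walk in $B(j,r/4)$ at time $2dr^2$ with probability at least $c$. The upper estimate and the strong Markov property bound the probability of leaving $B(i,Mr)$ by that time by $Ce^{-cM^2}$. We call this event a *link* of radius $r$ aimed at $j$.

Links allow the walk to *follow a curve*. Let $h\ge1$ be an integer, and consider a curve of length at most $mh$ that starts at the position of the walk. Aim links of radius $4h$ at the lattice points nearest to successive points of the curve, spaced at most $h$ apart. With probability at least $c_0^m$ the walk tracks the curve to within $6Mh$ and ends within $2h$ of its end.

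The local hypothesis on the decomposition is the following.

*Definition.* Let $w\ge1$ be an integer and $0<p\le1$. The decomposition is *$(w,p)$-leaky* if, for every cube $B(i,w)$ of interior points, the free walk from $i$ traverses a dropped arch before leaving the cube with probability at least $p$.

**THEOREM 4.1.** *Let the decomposition of a grid matrix be $(w,p)$-leaky, and put $\ell=w/p$. Let $b\ge0$ vanish on a cube $B(y,D)$ of interior points. Then for $k\ge1$ and every $v\in\mathcal K_k$,*

$$|v_y|\le(2\ell)^{Ck}\,e^{-D/(32\ell)}\,\|v\|_\infty. \tag{4.1}$$

*If in addition $P$ contains no pair at distance at most $\rho$, and $\ell\le C'\rho$, then*

$$|v_y|\le(2\ell)^{C}\,e^{Ck-D/(32\ell)}\,\|v\|_\infty, \tag{4.2}$$

*where $C$ may also depend on $C'$.*

*Proof.* Put $c_1=\frac14c_0e^{-2d\Lambda}$ and $r_0=\lceil32\ell\log(1/c_1)\rceil$. Both assertions are trivial, for large $C$, if $D<2Mr_0+4$. So assume $D\ge2Mr_0+4$, which implies $r_0\le n$. We may also assume $\Phi_y\not\equiv0$, since otherwise $v_y=0$.

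Let $H$ be an integer such that each link of radius at most $r_0$ within $B(y,D)$ succeeds with $J\le H$ with probability at least $c_0/2$. Since $J$ does not exceed the number of steps, $H=2dr_0^2$ will always do. Put $s=1/(4H+4)$ and $z=1-2s$, so that $z^{H+1}\ge\frac12$. We estimate the quotient in (3.2).

Let $D'=\lfloor D/4\rfloor$. Among the points at distance $D'+1$ from $y$, let $u$ maximize $\Phi_u(1/2)$. Every walk contributing to (3.1) leaves $B(y,D')$. Before it does so, it completes at least $\lfloor D'/(2w)\rfloor$ successive stages, each lasting until it leaves the cube of radius $w$ about the start of that stage. Given the past, each stage of the free walk contains a dropped arch with probability at least $p$. Cutting at the exit from $B(y,D')$ and using (2.1), we find

$$\Phi_y(1/2)\le(1-p/2)^{\lfloor D'/(2w)\rfloor}\,\Phi_u(1/2)\le3e^{-D/(16\ell)}\,\Phi_u(1/2). \tag{4.3}$$

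For the denominator we steer the walk from $y$ to $u$. From a point $i\ne u$, use a link of radius $r=\min(r_0,\operatorname{dist}(i,u))$, aimed at a point that is $r$ closer to $u$. A successful link decreases the distance to $u$ by at least $3r/4$. Hence $u$ is reached after at most

$$m=D/r_0+\log_2r_0+1$$

links, all inside $B(y,2D'+2+Mr_0)\subset B(y,D)$.

Each link costs a factor $c_0/2$ in probability, at worst $e^{-2d\Lambda}$ in passing from probability to weight, and at worst $z^{H+1}$ by (2.1). Cutting at the first visit to $u$, we therefore get

$$\Phi_y(z)\ge c_1^{\,m}\,\Phi_u(z)\ge(2\ell)^{-C}e^{-D/(32\ell)}\,\Phi_u(1/2). \tag{4.4}$$

Theorem 3.1, (4.3) and (4.4) give

$$|v_y|\le(88H+88)^k(2\ell)^Ce^{-D/(32\ell)}\|v\|_\infty .$$

The choice $H=2dr_0^2$ proves (4.1).

For (4.2) we show that $H$ may be taken bounded. This is clear if $\rho<2M$. Otherwise put $r=\lfloor\rho/(2M)\rfloor$ and divide the free walk into new stages. A stage starting at $i$ ends on reaching $B(i+re_1,r/4)$ or leaving $B(i,Mr)$, where $e_1$ is the first coordinate vector.

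The ends of a dropped arch are more than $\rho\ge2Mr$ apart, so one of its steps ends a stage. Thus $J$ is at most the number of completed stages. With probability at least $c_0$ a stage advances at least $3r/4$ in the direction $e_1$, and $m'=\lceil3Mr_0/r\rceil$ such stages in succession force an exit from any cube of radius $Mr_0$. The expected number of stages before that exit is therefore at most $m'c_0^{-m'}$. This is bounded, because $r_0\le C\rho$. Markov's inequality now supplies a bounded $H$. □

*Remark.* By (4.1), information travels at most $C\ell\log2\ell$ mesh widths per iteration, up to exponentially small tails. This applies to every method whose iterates lie in $\mathcal K_k$.

## 5. Three Applications

Let $q\ge1$ and $\rho\ge1$ be integers. We consider three classes of decompositions of a grid matrix.

(a) The ordering is arbitrary, and each column of $L$ has at most $q$ off-diagonal nonzeros, in arbitrary places.

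(b) The ordering is arbitrary, and $l_{ij}=0$ whenever $\operatorname{dist}(i,j)>\rho$.

(c) The ordering is row-wise, $d=2$, all $c_{ij}=1$, and each column of $L$ has at most $q$ off-diagonal nonzeros, in arbitrary places.

**THEOREM 5.1.** *These decompositions are $(w,p)$-leaky, with $w/p\le e^{Cq}$ in case* (a), *$w/p\le C\rho$ in case* (b), *and $w/p\le Cq$ in case* (c).

*Proof.* (a) We use the crossing argument familiar from lower bounds for complete elimination [9]. Take a planar square of $(q+2)\times(q+2)$ points with a corner at the starting point. Among its rows and columns choose a line whose largest index $u$ is as small as possible.

Each of the $q+1$ crossing lines that do not pass through $u$ contains an index greater than $u$. Walk from $u$ along the chosen line to such a crossing line, and then along the latter until an index greater than $u$ is first met. This gives $q+1$ arches from $u$ with distinct ends greater than $u$. By Theorem 2.1(i), one of them is inadmissible.

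The free walk can go to $u$ and traverse this arch in at most $4(q+2)$ prescribed steps. So we may take $w=q+2$ and $p=(2d\Lambda)^{-4(q+2)}$.

(b) The idea is that an admissible arch cannot wind round a large hole. Put $r=6M\rho$ and $a=2dr$. Draw a circle of radius $100a$ through the starting point $i$, parallel to the first two coordinate axes. The *ring* is the set of lattice points within distance $2a$ of this circle. It lies in $B(i,w)$ for $w=202a$. Along a walk in the ring we follow continuously the polar angle about the centre of the circle, giving $i$ the angle $0$.

We claim that an admissible arch in the ring turns through less than $\pi/3$ in absolute value. This is clear for length one. Cut a longer arch at the visits to its largest interior index, and apply induction to the pieces. The closed pieces turn through multiples of $2\pi$, hence through $0$. The total is therefore less than $2\pi/3$ in absolute value. By Theorem 2.1(i) the two ends are at most $\rho$ apart, so the total is within $\pi/3$ of a multiple of $2\pi$. The claim follows.

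Cutting at the visits to an index $\theta$, we deduce:

$$\begin{gathered}\text{an admissible walk in the ring with end indices}\ge\theta\\ \text{and interior indices}\le\theta\text{ turns through less than }2\pi/3.\end{gathered} \tag{5.1}$$

Let $S=B(i,r)$, and let the free walk start in $S$. We say that it makes a *lap* if, from its first exit from $B(i,a)$, it stays in the ring with angle in $(-\pi/4,\,9\pi/4)$ until it reaches $S$ with angle greater than $\pi$. The portion from that exit to that return is the *main part* of the lap. Let $Z$ be the largest index on the main part.

By following the circle with $h=\rho$, the walk from $i$ makes a lap with probability at least $c$. Let $\theta$ be a median of $Z$, conditional on this event. Then each of the events

$$\text{“lap, and }Z\le\theta\text{”},\qquad\text{“lap, and }Z\ge\theta\text{”}$$

has probability at least $c/2$ from $i$. These events depend only on the walk from its exit from $B(i,a)$ onwards. Their probabilities are thus harmonic functions of the starting point in $B(i,a)$. By Harnack's inequality both are at least $c$ throughout $S$.

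By the strong Markov property, with probability at least $c$ the walk makes three successive laps with $Z_1\ge\theta$, $Z_2\le\theta$ and $Z_3\ge\theta$. In this event, extend the second main part backwards and forwards, as little as possible, until both ends have index at least $\theta$. The interior indices are then at most $\theta$. The accumulated angle is less than $9\pi/4$ at the beginning and greater than $15\pi/4$ at the end. By (5.1), this part of the walk is inadmissible. Hence $p\ge c$.

(c) Put the starting point at the origin, with lower rows eliminated first and each row from left to right. Let $h\ge1$ be an integer and $r=6Mh$.

With probability at least $c$, independently of $h$, the walk follows the segment to $(0,-3r)$. The last point $u$ that it has then visited in row $0$ has abscissa at most $r$. With conditional probability at least $c$ it next follows a horizontal segment to abscissa $3r$, and then a vertical one to height $2r$. In that case its first return to row $0$ is at a point $j$ to the right of $u$, so $j>u$. The part from $u$ to $j$ is an arch, and everything takes place in $B(0,5r)$.

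From depth $t\ge2r$, the simple random walk first meets row $0$ at horizontal displacement $m$ with probability

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-t\beta(\xi)}\cos m\xi\,d\xi,\qquad\cosh\beta(\xi)=2-\cos\xi .$$

This is at most $C/r$, since $\beta(\xi)\ge|\xi|/2$. So the conditional probability that the return is at one of the at most $q$ points $j>u$ with $l_{ju}\ne0$ is at most $Cq/r$. Take for $h$ a sufficiently large constant multiple of $q$. Then with probability at least $c$ the arch occurs and $l_{ju}=0$, so that the arch is inadmissible by Theorem 2.1(i). □

We can now prove the main result.

**THEOREM 5.2.** *For a grid matrix, every ordering and every symmetric $P$ give $\nu\le Cn$. In the cases* (a), (b) *and* (c), *respectively,*

$$\nu\ge e^{-Cq}\,n,\qquad\nu\ge\frac{cn}{\rho\log2\rho},\qquad\nu\ge\frac{cn}{q\log2q}. \tag{5.2}$$

*If $P$ consists of exactly the pairs at distance greater than $\rho$, and $1\le\rho\le cn/\log n$, then in every ordering*

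$$cn/\rho\le\nu\le Cn/\rho. \tag{5.3}$$

*Proof.* For the lower bounds we may assume that $n$ is large. Take cubes $F$ and $F'$ of radius $\lfloor n/20\rfloor$, centred at lattice points nearest to $(n/4,n/2,\dots,n/2)$ and $(3n/4,n/2,\dots,n/2)$. Let $x_i$ be the total weight of the walks from $i$ that end at their first visit to $F$. Then $0\le x\le1$ and $x=1$ on $F$. The vector $b=Ax$ is nonnegative and supported on $F$.

This $x$ minimizes the $A$-norm among vectors equal to $1$ on $F$. Comparison with a cut-off function that falls linearly to zero over a distance $n/10$ gives $\|x\|_A^2\le Cn^{d-2}$. By following a straight segment with a bounded number of links, we see that $x\ge c_2>0$ on $F'$.

If $|x_k|\le c_2/2$ on $F'$, property 3 of a grid matrix gives $\|x-x_k\|_A^2\ge cn^{d-2}$. On the other hand, $j\nu$ iterations reduce the error by at least $2^{-j}$, since they do no worse than $j$ restarted runs. So for some $k\le C\nu$ there is a point $y\in F'$ with $|(x_k)_y|>c_2/2$. Also

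$$\|x_k\|_\infty\le Cn\|x_k\|_A\le Cn^{d/2}.$$

For a leaky decomposition, (4.1) with $D=\lfloor n/10\rfloor$ now yields

$$C\nu\log2\ell\ge cn/\ell-C\log n .$$

If $\ell$ is at most a small multiple of $n/\log n$, it follows that $\nu\ge cn/(\ell\log2\ell)$. For larger $\ell$ this follows from $\nu\ge1$. Theorem 5.1 then gives (5.2). Using (4.2) instead of (4.1) gives $C\nu\ge cn/\rho-C\log n$, and hence the lower bound in (5.3).

The upper bounds combine Theorem 2.1 with the standard estimate for overlapping subdomains [15]. Take $h=\lceil\rho/2\rceil$ for (5.3), and $h=1$ for general $P$. Let $\chi_\alpha$ be the multilinear hat functions of a coarse mesh of width $h$, and let $V_\alpha\subset V$ be the set on which $\chi_\alpha\ne0$. Every walk within $V_\alpha$ is admissible, and each point lies in at most $2^d$ of these sets. By Theorem 2.1(iii),

$$K^{-1}\ge2^{-d}\sum_\alpha A_\alpha^{-1}\quad\text{entrywise},$$

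where $A_\alpha^{-1}$ is the inverse of the principal submatrix on $V_\alpha$, padded with zeros.

Let $\mu<1$ be the spectral radius of $G$. If $\mu=0$, then $K=A$. Otherwise let $\varphi\ge0$ be a Perron vector of $G$. Then $f=A\varphi=(\mu^{-1}-1)R\varphi\ge0$, and

$$(1-\mu)\|\varphi\|_A^2=f^TK^{-1}f\ge2^{-d}\sum_\alpha f^TA_\alpha^{-1}f\ge\frac{2^{-d}\|\varphi\|_A^4}{\sum_\alpha\|\chi_\alpha\varphi\|_A^2}.$$

The last step is the Cauchy–Schwarz inequality applied to $f^T\varphi=\sum_\alpha f^T\chi_\alpha\varphi$. Since $\chi_\alpha$ changes by at most $1/h$ along an edge,

$$\sum_\alpha\|\chi_\alpha\varphi\|_A^2\le C\big(\|\varphi\|_A^2+h^{-2}\|\varphi\|_2^2\big)\le C(n/h)^2\|\varphi\|_A^2 .$$

The eigenvalues of $K^{-1}A$ lie in $[1-\mu,1+\mu]$. Thus $\kappa\le C(n/h)^2$ and $\nu\le Cn/h$. □

*Remark 1.* In case (c), an iteration with $L$ stored as $q$ diagonals costs of the order of $qN$ operations. Wherever the diagonals are placed, the worst-case work is therefore at least $cN^{3/2}/\log2q$, against $O(N^{3/2})$ for plain conjugate gradients.

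*Remark 2.* In the experiment of [12, Figure 5] the solution is $\mathbf 1$, the starting vector is zero, and $b\ge0$ is supported on one side of the square. Both ICCG(0) and ICCG(3) belong to class (a). For large $n$, Theorem 4.1 shows that the first $cn$ iterates are at most $e^{-cn}$ in absolute value at the centre, where the correct value is $1$.

## 6. Comparison with Other Methods

Keeping more entries makes more walks admissible, and so brings $K^{-1}$ entrywise closer to $A^{-1}$. One might hope to deduce lower bounds for small patterns from those for large ones. The next theorem shows that no such comparison holds for $\nu$ on general five-point M-matrices.

As in [12], the ordering is row-wise. ICCG(0) keeps the positions with index difference $0,1,n$, and ICCG(3) also keeps those with difference $2,n-2,n-1$. Constants in this section are absolute.

**THEOREM 6.1.** *Let $n\ge8$ be a multiple of $4$, and $N=n^2$. There are two symmetric, diagonally dominant five-point M-matrices on the $n\times n$ grid, with condition number $O(N^2)$ and with positive coefficients whose ratio is not bounded in $n$, such that:*

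(i) *for the first, plain conjugate gradients has $\nu\le C\log N$, while ICCG(0) has $\nu\ge N/8$;*

(ii) *for the second, plain conjugate gradients and ICCG(0) have $\nu\le C\log N$, while ICCG(3) has $\nu\ge N/8$.*

*Proof.* Divide the grid into $m=N/8$ cells of two rows and four columns. Within a cell, give the horizontal edges coefficient $1$, and the vertical edges coefficients $t,0,\gamma,1$ from left to right. Here $t\in[0,1]$ depends on the cell, and $\gamma=0$ for (i), $\gamma=1$ for (ii). Edges between cells get coefficient $0$ for the moment.

Let $A$ be the weighted graph Laplacian plus $\delta I$, $0<\delta\le1$. Both $A$ and $K$ split into blocks belonging to the cells. The edges with coefficient $1$ connect each cell, so its block of $A$ has the eigenvalue $\delta$ and seven eigenvalues in $[c,C]$.

Consider the method that is claimed to be slow. For $t=0$ it is exact on the cell: there is no fill if $\gamma=0$, and the only fill for $\gamma=1$ has index difference $n-1$. For $t=1$ there is a dropped arch, which goes from the upper left point down and then along the lower row, and has index difference $n-3$. By Theorem 2.1(ii), applied to a shortest dropped part of this arch, $R$ then has an entry at least $c$ in the cell.

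Let $\lambda(t)$ be the smallest eigenvalue of $K^{-1}A$ on the cell. It is continuous, $\lambda(0)=1$, and the Rayleigh quotient of $\mathbf 1$ gives $\lambda(1)\le C_0\delta$. We can therefore choose the $m$ values of $t$ so that the eigenvalues $\lambda(t)$ are the extremal points $\lambda_1,\dots,\lambda_m$ of the Chebyshev polynomial $T_{m-1}$ transferred to $[C_0\delta,1]$.

Let $\psi_j$ be the Lagrange polynomials of these points. For $\delta=c/N^2$ with $c$ small,

$$\Theta:=\sum_j|\psi_j(0)|=T_{m-1}\Big(\frac{1+C_0\delta}{1-C_0\delta}\Big)<2 .$$

Following [7], take for $x$ a sum of corresponding eigenvectors with squared $A$-norms $|\psi_j(0)|/\Theta$, so that $\|x\|_A=1$. If $f$ is a polynomial of degree less than $m$ with $f(0)=1$, then

$$1=\sum_jf(\lambda_j)\psi_j(0)\le\Theta\,\|f(K^{-1}A)x\|_A$$

by the Cauchy–Schwarz inequality. Hence $\nu\ge m$.

Next consider ICCG(0) for $\gamma=1$. In every cell, whatever $t$ is, it drops an entry at least $c$ at index difference $n-1$. The smallest eigenvalue of $K^{-1}A$ on the cell is thus at most $C\delta$. The block of $K$ is positive definite with the same diagonal as that of $A$, so it has bounded norm. By the minimax principle, the spectrum of $K^{-1}A$ lies in a set of the form

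$$[c\delta,C\delta]\cup[c,C].$$

The spectrum of $A$ lies in such a set for both values of $\gamma$. On this set the polynomial $(1-\lambda/(C\delta))^j(1-\lambda/C)^{j'}$ is at most $\frac14$ in absolute value, for suitable $j=O(1)$ and $j'=O(\log N)$. This gives the upper bounds.

Finally, add a small positive number to the coefficient of every edge. The eigenvalues move continuously. So $\Theta<2$ persists, and the last polynomial remains less than $\frac12$ in absolute value on the spectra. □

## 7. Conclusions

For grid problems with bounded coefficient ratio, no ordering and no pattern with a bounded number of entries per column can reduce the worst-case number of ICCG iterations below order $n$. Whatever clustering the decomposition produces is worth at most a constant factor in $\nu$. If exactly the entries up to distance $\rho\le cn/\log n$ are kept, then $\nu$ is of order $n/\rho$, and the ordering affects only the constant. For unbounded coefficient ratio, extra fill can destroy clustering and raise $\nu$ from $O(\log N)$ to order $N$.

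Two questions are not settled here. We do not know whether the logarithms in (5.2) are necessary. Also, our hypotheses restrict every column of $L$, and the proofs do not cover factors of which only the total number of nonzeros is known to be $O(N)$.
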